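# Mostly Valid Pooling: Sharing Calibration Data for Class-Conditional Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers with thousands of labels are often calibrated with a handful of examples per label. Calibrating each class separately guarantees class-conditional coverage but is very noisy. Existing methods that pool calibration scores guarantee coverage only on average over classes, or under an unverified similarity assumption. We determine what pooling can achieve with a distribution-free guarantee. Consider $K$ classes, $N$ scores per class and miscoverage level $\alpha$, and require that under every distribution all but $B\le K/4$ classes have coverage at least $1-\alpha$. When the classes form at most $\sqrt K$ given clusters with total heterogeneity $H$, we prove that the minimax mean squared coverage error is, up to universal constants,
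$$\min\Big\{\alpha^2,\ \frac{\alpha}{N},\ \frac{H+\alpha\sqrt K/N}{B}\Big\}.$$
Pooling therefore gains at most a constant factor with $O(\sqrt K)$ exceptions, even for identical classes, and can gain an unbounded factor with more. The rate is attained, without knowledge of $H$, by shrinking each class's threshold toward a cluster anchor in rank space. When the clusters are unknown, the coverage guarantee is unchanged and the additional error decays exponentially in their squared separation.

## 1. Introduction

Prediction sets are a common way to report the uncertainty of a classifier. In applications such as species identification and medical diagnosis, the set should contain the true label with high probability for each class, and not only on average. These applications also have many classes and few calibration examples per class. In the ImageNet study of Ding et al. (2023), sets with 89.8% overall coverage cover one class only 50.8% of the time.

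A practitioner has three standard options. The first calibrates each class separately (Vovk 2012). It covers every class, but the realized coverage has variance of order $\alpha/N$, and the nonrandomized version outputs every label when $N<1/\alpha-1$. The second uses one threshold for all classes. It is stable but protects no particular class. The third, clustered conformal prediction (Ding et al. 2023), uses one threshold per estimated cluster of classes. Its class-level guarantee assumes that the classes in each estimated cluster have nearly the same score distribution.

This leaves a basic question open. Can calibration scores be pooled across classes while keeping a distribution-free class-conditional guarantee, and how much accuracy can be gained?

Our starting point is an idea of Li, Peng and Rong (2023), who study many small stochastic optimization problems. They spend a few observations per problem on clustering, and use the rest to shrink each decision toward its cluster's anchor. The split lets the estimated clusters be treated as given, and the shrinkage lets each problem keep some of its own information. We carry this design over to conformal calibration.

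Their guarantees concern average cost, so coverage of individual classes needs two further ingredients. One is a shrinkage rule whose effect on coverage is exactly linear under every distribution. The other is an audit that measures the total error of the anchors and determines how much shrinkage is safe.

We formalize the question by allowing $B$ undercovered classes, so that $B=0$ is the usual requirement. Our procedure respects this budget for all score distributions and any clustering. With given clusters, it attains the rate in the abstract. For example, let $N\ge8$ be fixed, let $B$ be a fixed fraction of $K$, and let the clusters be homogeneous. The mean squared coverage error is then $O(K^{-1/2})$. For every earlier method we know of with this guarantee, it stays bounded away from zero.

We then extend the bound to unknown clusters and prove a matching lower bound for all procedures. The lower bound answers the question negatively for $B=0$ and identifies $\sqrt K$ as the number of exceptions beyond which pooling can improve the rate.

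Section 2 reviews related work and Section 3 states the problem. Section 4 introduces the shrinkage rule. Section 5 gives the procedure and its guarantees, Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the appendix.

## 2. Literature Review

We draw on research about conditional coverage and on research about pooling across many small problems.

**Conditional coverage with many classes.** The closest work is Ding et al. (2023), which also splits the data between clustering and calibration. It proves coverage conditional on the cluster. It also proves class-conditional coverage $1-\alpha-\epsilon$ when the classes in each estimated cluster are within Kolmogorov–Smirnov distance $\epsilon$. Ding, Fermanian and Salmon (2026) interpolate between the classwise and common thresholds and prove marginal coverage $1-2\alpha$. Bhattacharyya, Ding and Barber (2026) guarantee macro-coverage, the average of the class-conditional coverages. Our guarantee instead concerns the individual classes and needs no similarity assumption.

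The exception budget is in the spirit of the approximate conditional coverage of Barber et al. (2021). Second moments have been used to study conditional coverage by Lee, Barber and Willett (2023), with repeated measurements, and by Colombo (2026), through Cantelli's inequality. Lee and Barber (2021) find a square-root threshold for distribution-free inference on a regression function with discrete features. These works do not determine the optimal accuracy of pooled class thresholds.

**Pooling across many small problems.** Shrinkage goes back to James and Stein (1961). Gupta and Kallus (2022) extend it to stochastic optimization through an anchor distribution, and Li, Peng and Rong (2023) add the clustering stage that we adopt. Several of our tools are also classical. Estimating the error of a pilot estimator on held-out data is standard for honest confidence sets, where a similar square-root limit appears (Li 1989). Our lower bound adapts the mixture method of signal detection (Ingster and Suslina 2003). Our clustering routine is a variant of the greedy algorithm of Charikar et al. (2001).

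## 3. Problem Setup

A fixed score function $\varphi(x,k)$ is small when label $k\in\{1,\dots,K\}$ fits input $x$. Thresholds $T_1,\dots,T_K$, possibly infinite, define the prediction set $\{k:\varphi(x,k)\le T_k\}$. Let
$$G_k(t)=\mathbb P(\varphi(X,k)>t\mid Y=k).$$
We assume that each $G_k$ is continuous and call $G=(G_1,\dots,G_K)$ an *instance*.

We observe $N$ scores from each class, all independent. This is split conformal prediction conditional on the calibration labels, with equal class sizes. A *procedure* $T$ maps these scores, and possibly independent randomness, to thresholds. The realized miscoverage of class $k$ is $G_k(T_k)$. Fix a target $\alpha\in(0,1/2]$.

**Definition 1.** Class $k$ is *undercovered* if $\mathbb E\,G_k(T_k)>\alpha$. A procedure is *$B$-valid* if at most $B$ classes are undercovered in every instance.

We measure accuracy by the mean squared coverage error
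$$R(T,G)=\frac1K\sum_{k=1}^K\mathbb E\,(G_k(T_k)-\alpha)^2 .$$
It is zero at the true class quantiles. Its square root bounds the expected average coverage gap, the main metric of Ding et al. (2023). Randomized classwise calibration is $0$-valid with risk of order $\alpha/N$. Including every label is $0$-valid with risk $\alpha^2$.

The *heterogeneity* of a partition $\mathcal C=(C_1,\dots,C_m)$ of the classes is
$$H(G,\mathcal C)=\sum_{i=1}^m\ \inf_F\sum_{k\in C_i}\|G_k-F\|_\infty^2,$$
where $F$ ranges over survival functions. Heterogeneity enters only the risk bounds. Validity is always required for all instances.

Throughout, $0\le B\le K$, and $c$ denotes a positive universal constant that may change between occurrences. With the convention $x/0=\infty$, define
$$\rho(H)=\min\Big\{\alpha^2,\ \frac{\alpha}{N},\ \frac{H+\alpha\sqrt K/N}{B}\Big\}.$$

## 4. Shrinking a Conformal Threshold

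In this section we consider one class, with survival function $G$ and $n\ge1$ scores. Order the scores as $S_{(1)}>\dots>S_{(n)}$ and set $S_{(0)}=+\infty$. Let $\operatorname{rand}(x)$ be an independent random rounding of $x$ to an adjacent integer, with mean $x$. The classwise threshold at level $u\in[0,\alpha]$ is $S_{(\ell)}$, where $\ell=\operatorname{rand}(u(n+1))$.

We want to shrink this threshold toward a fixed *anchor* $a\in(-\infty,+\infty]$. The miscoverage of a weighted average of $a$ and $S_{(\ell)}$ depends on the unknown shape of $G$, so we interpolate ranks instead. List
$$a=z_0,\ z_1,\ \dots,\ z_d=S_{(\ell)}$$
in monotone order, where $z_1,\dots,z_{d-1}$ are the scores strictly between the two endpoints. The *shrunken threshold* with weight $w\in[0,1]$ is
$$T=z_{\operatorname{rand}((1-w)d)} .$$
It equals the classwise threshold for $w=0$ and the anchor for $w=1$. Put
$$\sigma^2=\frac{\alpha(1-\alpha)}{n}+\frac1{4n^2}.$$

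**Proposition 1.** *Let $\theta=G(a)-u$. For every continuous $G$,*
$$\mathbb E\,G(T)=u+w\theta,\qquad \operatorname{Var}G(T)\le(1-w)^2\sigma^2+\frac{8(1-w)\sigma}{n}+w^2\theta^2 .$$

The exact bias formula shows how to limit undercoverage. Suppose that all classes are calibrated at level $\alpha-s$, for a *slack* $s>0$, and that their anchor errors form the vector $\theta$. Class $k$ is undercovered exactly when $w\theta_k>s$. If $w\|\theta\|_2\le s\sqrt B$, this happens for at most $B$ classes. A few scores reveal little about a single $\theta_k$, but all the classes together can reveal $\|\theta\|_2$.

## 5. Cluster-based Pooling with Coverage Guarantees

We first treat a given partition and then estimate it from data.

### 5.1. When the Clusters Are Given

Each class supplies three disjoint samples: $N_a\ge1$ *anchor* scores, $h\ge2$ *audit* scores and $n\ge1$ *calibration* scores. Set
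$$\omega^2=\frac{\alpha\sqrt K}{h},\qquad s_*=\frac{20\,\omega}{\sqrt B},\qquad \mathcal L=\{\alpha2^{-j}:j=0,1,\dots\}\cap[s_*,\alpha].$$

**Algorithm 1 (Audited cluster-based shrinkage).**

1. If $s_*>\min\{\alpha,\sigma\}$, stop without pooling. Return the level-$\alpha$ classwise thresholds of the calibration scores if $\sigma\le\alpha$, and $+\infty$ otherwise.
2. For $k\in C_i$, let $a_k(u)$ be the $\lfloor uN_a|C_i|\rfloor$-th largest anchor score in cluster $C_i$. Index zero means $+\infty$.
3. For each $s\in\mathcal L$, put $u=\alpha-s$ and let $M_k$ count the audit scores of class $k$ above $a_k(u)$. Compute
$$\hat Q_s=\sum_{k=1}^K\Big[\frac{M_k(M_k-1)}{h(h-1)}-\frac{2uM_k}{h}+u^2\Big],\qquad \hat D_s=\sqrt{\max\{\hat Q_s,0\}} .$$
4. Call $(s,w)\in\mathcal L\times[0,1]$ *feasible* if $4w\hat D_s\le s\sqrt B$. Choose a feasible $(\hat s,\hat w)$ that minimizes
$$\Psi(s,w)=3s^2+(1-w)^2\sigma^2+8(1-w)\sigma/n .$$
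5. For each class, return the shrunken threshold of its calibration scores with level $\alpha-\hat s$, anchor $a_k(\alpha-\hat s)$ and weight $\hat w$.

At $s=\alpha$ all anchors are infinite and $\hat D_\alpha=0$, so $(\alpha,w)$ is feasible for every $w$. Since $\Psi$ decreases in $w$, Step 4 compares only one candidate per slack.

**Theorem 1.** *Let the partition be fixed, or computed in any way from data independent of the three samples. Then Algorithm 1 is $B$-valid. Moreover, in every instance,*
$$\sum_{k=1}^K\big(\mathbb E\,G_k(T_k)-\alpha\big)_+\le\alpha B/4 .$$

The guarantee is finite-sample. All but $B$ classes have coverage at least $1-\alpha$, with no remainder term, and the total shortfall of the others is bounded. A poor partition can affect accuracy but not validity.

To describe the accuracy, define the anchor errors and their norm,
$$\theta_{k,s}=G_k(a_k(\alpha-s))-(\alpha-s),\qquad D_s^2=\sum_k\theta_{k,s}^2,\qquad \bar D=\max_{s\in\mathcal L}D_s .$$

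**Proposition 2.** *Suppose that $s_*\le\min\{\alpha,\sigma\}$, and let $A=960\,\mathbb E\bar D^2/B$. Then Algorithm 1 satisfies*
$$R(T,G)\le\min\Big\{4\alpha^2,\ \Big(1+\frac8{n\sigma}\Big)\frac{\sigma^2A}{\sigma^2+A}+31s_*^2\Big\}.$$

The term $\sigma^2A/(\sigma^2+A)$ has the usual form of a shrinkage risk. The cost of the guarantee is that the total anchor error is divided by $B$ rather than $K$. If $n/N\to1$, $N\alpha\to\infty$ and $Bh/(N\sqrt K)\to\infty$, the risk is at most $(1+o(1))\alpha(1-\alpha)/N$ in every instance. In that regime, attempting to pool costs nothing to first order.

**Theorem 2.** *Let $N\ge8$ and $N_a=h=n=\lfloor N/4\rfloor$. Let $\mathcal C$ be a fixed partition with at most $2\sqrt K$ clusters. For every instance, Algorithm 1 satisfies*
$$R(T,G)\le c\,\rho\big(H(G,\mathcal C)\big).$$

### 5.2. When the Clusters Are Unknown

Following Li, Peng and Rong (2023), we spend another $N_1=\lfloor N/4\rfloor$ scores per class on clustering. Let $\hat G_k$ be their empirical survival function, and let $r>0$ be a radius.

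**Algorithm 2 (Greedy clustering).** Repeat the following $\lfloor\sqrt K\rfloor$ times, or until every class is assigned.

1. Choose an unassigned class $j$ that maximizes the number of unassigned $k$ with $\|\hat G_k-\hat G_j\|_\infty\le2r$.
2. Form a cluster from all unassigned $k$ with $\|\hat G_k-\hat G_j\|_\infty\le4r$.

Any classes left at the end form one more cluster.

**Assumption 1.** There are $m\le\sqrt K$ survival functions $F^{1},\dots,F^{m}$ at pairwise distance greater than $10r$ in $\|\cdot\|_\infty$. Each class $k$ has a type $i(k)$ with $\|G_k-F^{i(k)}\|_\infty\le r/2$. In addition, $\sum_k\|G_k-F^{i(k)}\|_\infty^2\le H$.

**Theorem 3.** *Let $N\ge8$. Run Algorithm 2, followed by Algorithm 1 with the sample sizes of Theorem 2. The resulting procedure is $B$-valid. Under Assumption 1,*
$$R(T,G)\le c\,\rho\big(H+4Ke^{-N_1r^2/2}\big).$$

The procedure does not know $m$ or $H$, and the clusters may have arbitrary sizes. Once $N_1r^2\ge2\log(N\sqrt K/\alpha)$, the bound is $c\,\rho(H)$, as with given clusters.

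**Remark 1.** With unequal class sizes, one can group the classes having at least eight scores into dyadic bands of sample size and give the others infinite thresholds. Running the procedure in each band, with budgets summing to $B$, is $B$-valid, and the risk bounds apply band by band. We do not claim that this extension is optimal.

### 5.3. Comparison with Existing Calibration Methods

The three standard options correspond, up to the choice of ranks, to $s=0$ in our family. Classwise calibration takes $w=0$. A common threshold takes $w=1$ with one cluster, and clustered conformal prediction takes $w=1$ with several. Algorithm 1 uses the audit to choose both $s$ and $w$.

Macro-coverage gives another route to $B$-validity. By Markov's inequality, it suffices to keep the average miscoverage at most $\alpha(B+1)/K$. For $K\ge4$ and $B\le K/4$, Jensen's inequality shows that any such procedure has risk at least $\alpha^2/4$. Thus neither this route nor classwise calibration improves on the order $\min\{\alpha^2,\alpha/N\}$, however many similar classes are available. With $B=\varepsilon K$, Theorem 2 gives
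$$R(T,G)\le\frac c\varepsilon\Big(\frac{H(G,\mathcal C)}K+\frac{\alpha}{N\sqrt K}\Big).$$

## 6. Limits of Pooling for General Procedures

We now allow arbitrary procedures, including those that do not split the data or use ranks.

**Theorem 4.** *Let $K\ge4$, $N\ge1$ and $H\ge0$, and let $B\le K/4$ be an integer. For every $B$-valid procedure, there are an instance $G$ and a survival function $F$ such that $\sum_k\|G_k-F\|_\infty^2\le H$ and*
$$R(T,G)\ge c\,\rho(H).$$

The proof uses two obstructions. First, slightly perturbing $2B$ classes, and compensating in the others, produces data that resemble those of identical classes. A valid procedure must guard against this even when the classes are in fact identical, which gives the $\sqrt K$ term. Second, even when heterogeneity is known to be present, the procedure cannot tell which classes carry it. This gives the $H$ term.

The instance in Theorem 4 has heterogeneity at most $H$ for every partition. Combining it with Theorems 1 and 2 determines the minimax risk.

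**Corollary 1.** *Let $K\ge4$ and $N\ge8$, let $B\le K/4$ be an integer, and let $\mathcal C$ have at most $2\sqrt K$ clusters. Up to universal constants,*
$$\inf_{T\ B\text{-valid}}\ \ \sup_{G:\,H(G,\mathcal C)\le H}R(T,G)\ \asymp\ \rho(H).$$
*Algorithm 1 attains this order simultaneously for all $H\ge0$.*

If $B=O(\sqrt K)$, then $\rho(0)\asymp\min\{\alpha^2,\alpha/N\}$. In particular, no procedure that covers every class improves on the two unpooled baselines by more than a constant factor in the minimax sense.

Finally, an exponential term as in Theorem 3 cannot be avoided.

**Proposition 3.** *Let $K\ge4$ and $\delta=11r\le\alpha$. For every procedure, valid or not, some instance satisfies Assumption 1 with $m=2$ and $H=0$, and has*
$$R(T,G)\ge\frac{\delta^2}{36}\exp\Big(-\frac{N\delta^2}{\alpha(1-\alpha)}\Big).$$

This cost of unknown clusters does not vanish as $K$ grows. For fixed $\alpha$, its exponent has the same order $Nr^2$ as the exponent in Theorem 3.

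## 7. Conclusion

We have characterized the trade-off between class-conditional validity and the accuracy gained by pooling calibration scores. Improving the rate requires allowing many more than $\sqrt K$ undercovered classes. Cluster-based shrinkage in rank space, with an audit of the anchors, is minimax optimal up to constants for every budget up to $K/4$.

Our results are theoretical. The constants are conservative, and we have not tested the procedure on data. The lower bounds concern coverage error rather than set size. Optimal rates for strongly unequal class sizes, and for unknown clusters with little separation, remain open.

## References

Barber RF, Candès EJ, Ramdas A, Tibshirani RJ (2021). The limits of distribution-free conditional predictive inference. *Information and Inference*.

Bhattacharyya A, Ding T, Barber RF (2026). Conformal prediction with macro-coverage guarantees. arXiv:2606.28598.

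Bretagnolle J, Huber C (1979). Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*.

Charikar M, Khuller S, Mount DM, Narasimhan G (2001). Algorithms for facility location problems with outliers. *SODA*.

Colombo N (2026). PAC-style bounds on the conditional validity of conformal predictors. arXiv:2611.33023.

Ding T, Angelopoulos AN, Bates S, Jordan MI, Tibshirani RJ (2023). Class-conditional conformal prediction with many classes. *NeurIPS*.

Ding T, Fermanian J-B, Salmon J (2026). Conformal prediction for long-tailed classification. *ICLR*.

Gupta V, Kallus N (2022). Data pooling in stochastic optimization. *Management Science*.

Ingster YI, Suslina IA (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

James W, Stein C (1961). Estimation with quadratic loss. *Fourth Berkeley Symposium*.

Lee Y, Barber RF (2021). Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*.

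Lee Y, Barber RF, Willett R (2023). Distribution-free inference with hierarchical data. arXiv:2306.06342.

Li C, Peng Z, Rong Y (2023). Mostly beneficial clustering: Aggregating data for operational decision making. arXiv:2311.17326.

Li K-C (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics*.

Massart P (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*.

Vovk V (2012). Conditional validity of inductive conformal predictors. *ACML*.

## Appendix. Proofs of the Results

**Proof of Proposition 1.** We begin with an identity. Let $I=\operatorname{rand}(\lambda d)$, and given $I$, let $Z\sim\mathrm{Beta}(I,d-I)$, with $Z=0$ if $I=0$ and $Z=1$ if $I=d$. Since $\mathbb E[Z^2\mid I]=I(I+1)/(d(d+1))$,
$$\mathbb EZ=\lambda,\qquad \operatorname{Var}Z=\frac{d\lambda(1-\lambda)+\operatorname{Var}I}{d(d+1)}.\tag{1}$$
Here $\operatorname{Var}I\le\min\{1/4,\ d\lambda(1-\lambda)\}$. The second bound holds because $I$ has the least variance among integer variables with its mean, and these include $\mathrm{Bin}(d,\lambda)$.

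The transformed scores $G(S_i)$ are independent and uniform. Put $v=G(a)$ and $X=G(S_{(\ell)})$. Applying (1) with $n+1$ and $u$ in place of $d$ and $\lambda$ gives $\mathbb EX=u$ and $\operatorname{Var}X\le\sigma^2$.

Given $(\ell,X,d)$, the $d-1$ transformed scores between $v$ and $X$ are independent and uniform on that interval. Hence $G(T)=v+Z(X-v)$, with $Z$ as in (1) and $\lambda=1-w$. Its conditional mean is $wv+(1-w)X$, which proves the first claim. The law of total variance gives
$$\operatorname{Var}G(T)\le(1-w)^2\sigma^2+2w(1-w)\,\mathbb E\frac{(X-v)^2}{d}.$$

Given $(\ell,X)$, the count $d-1$ is $\mathrm{Bin}\big(n-\ell,\frac{v-X}{1-X}\big)$ if $X<v$ and $\mathrm{Bin}\big(\ell-1,\frac{X-v}{X}\big)$ if $X>v$. Using $\mathbb E[1/(1+\mathrm{Bin}(j,q))]\le1/((j+1)q)$, we obtain
$$\mathbb E\frac{(X-v)^2}{d}\le\mathbb E\big[|X-v|\,V\big],\qquad V=\max\Big\{\frac{1-X}{n+1-\ell},\ \frac X\ell\Big\},$$
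where $X/\ell=0$ if $\ell=0$. By the Beta second moment, each term in the maximum has second moment at most $2/n^2$. Thus $\mathbb EV^2\le4/n^2$, and Cauchy–Schwarz yields
$$\operatorname{Var}G(T)\le(1-w)^2\sigma^2+4w(1-w)(\sigma+|\theta|)/n .$$
Since $1/n\le2\sigma$,
$$4w(1-w)|\theta|/n\le w^2\theta^2+4(1-w)^2/n^2\le w^2\theta^2+8(1-w)^2\sigma/n .$$
The variance bound follows from $4w+8(1-w)\le8$. ∎

The proofs of Theorem 1 and Proposition 2 need the following lemma. For $s\in\mathcal L$, write $p_s=s\sqrt B\ge20\omega$. Define the event that the audit substantially underestimates a large error,
$$\mathcal E_s=\big\{D_s>\max(2\hat D_s,\ p_s/2)\big\}.$$

**Lemma 1.** *Conditionally on the anchors,*

*(i) $\mathbb E\hat D_s^4\le(D_s+2\omega)^4$ for every $s\in\mathcal L$;*

*(ii) $\sum_{s\in\mathcal L}D_s^2\,\mathbb P(\mathcal E_s)\le80\omega^2$.*

**Proof of Lemma 1.** Fix $s$ and drop it from the notation. Let $x=\omega^2/p$. Since $20\omega\le p\le\alpha\sqrt K$,
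$$1/h\le x\le\omega/20,\qquad \alpha/h\le\omega^2.\tag{2}$$
Let $v_k=\alpha-s+\theta_k$. Let $\xi_{ki}$ be the indicator that audit score $i$ of class $k$ exceeds its anchor, minus its mean $v_k$. The $k$-th summand of $\hat Q$ is the average of $(\theta_k+\xi_{ki})(\theta_k+\xi_{kj})$ over $i\ne j$. Therefore $\hat Q=D^2+L+W$, where
$$L=\frac2h\sum_{k,i}\theta_k\xi_{ki},\qquad W=\frac1{h(h-1)}\sum_k\sum_{i\ne j}\xi_{ki}\xi_{kj}.$$
These two terms are centered and uncorrelated. Using $v_k\le\alpha+D$, $\|v\|_2\le\alpha\sqrt K+D$ and $h\ge2$,
$$\mathbb EL^2\le\frac{4D^2(\alpha+D)}h,\qquad \mathbb EW^2\le\frac{2\|v\|_2^2}{h(h-1)}\le4\Big(\omega^2+\frac Dh\Big)^2.\tag{3}$$
By (2) and (3),
$$\mathbb E\hat D^4\le\mathbb E\hat Q^2\le D^4+4\omega D^3+4\omega^2D^2+4\omega^2(\omega+D)^2\le(D+2\omega)^4 .$$
This proves (i).

For (ii), we may assume $D>p/2$, since otherwise $\mathcal E_s$ is empty. Then $\omega^2=xp\le2xD$ and $x\le p/400\le D/200$. Bounds (2) and (3) give $\mathbb EL^2\le12xD^3$ and $\mathbb EW^2\le36x^2D^2$. The summands of $L$ are independent, centered and bounded by $2xD$, so
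$$\mathbb EL^4\le3(\mathbb EL^2)^2+(2xD)^2\,\mathbb EL^2\le433x^2D^6 .$$
On $\mathcal E_s$ we have $\hat Q<D^2/4$, so $|L|$ or $|W|$ exceeds $3D^2/8$. Markov's inequality gives
$$D^2\,\mathbb P(\mathcal E_s)\le\big[433(8/3)^4+36(8/3)^2\big]x^2\le24000\,\omega^4/p^2 .$$
The values $p_s$ are dyadic and at least $20\omega$, so $\sum_sp_s^{-2}\le1/(300\omega^2)$. Summing proves (ii). ∎

**Proof of Theorem 1.** Both outputs of Step 1 are $0$-valid, so suppose that the algorithm continues. By Proposition 1 and the independence of the calibration sample,
$$\mathbb E\,G_k(T_k)-\alpha=b_k-\mathbb E\hat s,\qquad b_k=\mathbb E[\hat w\,\theta_{k,\hat s}].$$
Outside $\mathcal E_{\hat s}$, either $D_{\hat s}\le2\hat D_{\hat s}$ or $D_{\hat s}\le p_{\hat s}/2$. By feasibility and $\hat w\le1$, both cases give $\hat wD_{\hat s}\le p_{\hat s}/2$. Hence, for $j=1,2$,
$$(\hat wD_{\hat s})^j\le(p_{\hat s}/2)^j+\sum_{s\in\mathcal L}D_s^j\,\mathbf 1_{\mathcal E_s}.\tag{4}$$
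On $\mathcal E_s$ we have $D_s>10\omega$. Lemma 1(ii) therefore gives $\mathbb E\sum_sD_s\mathbf 1_{\mathcal E_s}\le8\omega\le\mathbb Ep_{\hat s}/2$. By Jensen's inequality and (4),
$$\|b\|_2\le\mathbb E[\hat wD_{\hat s}]\le\sqrt B\,\mathbb E\hat s .$$
At most $B$ coordinates of $b$ can thus exceed $\mathbb E\hat s$. The second claim follows from $(b_k-\mathbb E\hat s)_+\le b_k^2/(4\mathbb E\hat s)$ and $\hat s\le\alpha$. ∎

**Proof of Proposition 2.** Condition on all data except the calibration sample. By Proposition 1, the mean squared error of class $k$ is at most
$$2\hat s^2+3\hat w^2\theta_{k,\hat s}^2+(1-\hat w)^2\sigma^2+8(1-\hat w)\sigma/n .$$
Average over $k$, and use (4) with $j=2$, Lemma 1(ii) and $B\le K$. This gives
$$R(T,G)\le\mathbb E\Psi(\hat s,\hat w)+240\omega^2/K\le\mathbb E\Psi(\hat s,\hat w)+s_*^2.\tag{5}$$
Comparing with the feasible pair $(\alpha,1)$ proves $R(T,G)\le4\alpha^2$.

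Next fix $w\in[0,1]$, and let $s(w)$ be the smallest slack for which $(s,w)$ is feasible. Condition on the anchors and put $q=\max\{20\omega,\ 4w(\bar D+2\omega)\}$. By Lemma 1(i), the pair $(s,w)$ is infeasible with probability at most $(q/p_s)^4$. If $p_{s(w)}>2q$, then $s(w)/2$ belongs to $\mathcal L$, is infeasible with weight $w$, and has $p_{s(w)/2}>q$. Consequently,
$$\mathbb E\,p_{s(w)}^2\le4q^2+\sum_{s:\,p_s>q}4p_s^2\Big(\frac q{p_s}\Big)^4\le10q^2\le10\,(32w^2\bar D^2+400\omega^2).$$
Averaging over the anchors gives $3\,\mathbb E\,s(w)^2\le w^2A+30s_*^2$. Comparing with $(s(w),w)$ in (5), we obtain
$$R(T,G)\le w^2A+(1-w)^2\sigma^2+8(1-w)\sigma/n+31s_*^2 .$$
The choice $w=\sigma^2/(\sigma^2+A)$ gives the result. ∎

The proof of Theorem 2 needs a bound on the anchors.

**Lemma 2.** *For a fixed partition with $m$ clusters, $\mathbb E\bar D^2\le8H(G,\mathcal C)+c\,m\alpha/N_a$.*

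**Proof of Lemma 2.** Fix a cluster $C$ with $\nu=N_a|C|$ anchor scores. Let $\hat G$ be their empirical survival function, let $\bar G=|C|^{-1}\sum_{k\in C}G_k$, and let $a(u)$ be the cluster's anchor. We claim that
$$\mathbb E\sup_{0\le u\le\alpha}\big(\bar G(a(u))-u\big)^2\le c\,\alpha/\nu.\tag{6}$$
If $\nu\alpha<1$, all anchors are infinite and the left side is $\alpha^2\le\alpha/\nu$. Assume from now on that $\nu\alpha\ge1$.

Let $t_0=\inf\{t:\bar G(t)\le2\alpha\}$ and $Z=\sup_{t\ge t_0}|\hat G(t)-\bar G(t)|$. Symmetrization with independent signs $\epsilon_i$ gives
$$\mathbb EZ^2\le\frac4{\nu^2}\,\mathbb E\sup_{t\ge t_0}\Big(\sum_i\epsilon_i\mathbf 1\{S_i>t\}\Big)^2 .$$
Given the scores, the inner sum traces a simple random walk with $\nu\hat G(t_0)$ steps. Doob's $L^2$ inequality and $\bar G(t_0)=2\alpha$ yield $\mathbb EZ^2\le32\alpha/\nu$.

Let $Y=\bar G(a(\alpha))$. We always have $|\hat G(a(u))-u|\le2/\nu$. Hence $|\bar G(a(u))-u|$ is at most $Z+2/\nu$ if $Y\le2\alpha$, and at most $Y$ otherwise.

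For $y\in[2\alpha,1)$, choose $t_y$ with $\bar G(t_y)=y$. If $Y>y$, fewer than $\nu\alpha\le\nu y/2$ scores exceed $t_y$, while the expected number is $\nu y$. The Chernoff bound gives $\mathbb P(Y>y)\le e^{-\nu y/8}$, so
$$\mathbb E[Y^2\mathbf 1\{Y>2\alpha\}]\le4\alpha^2e^{-\nu\alpha/4}+\int_0^\infty2ye^{-\nu y/8}\,dy\le c/\nu^2 .$$
Since $1/\nu^2\le\alpha/\nu$, this proves (6).

For any $F$, the triangle and Jensen inequalities give $\sum_{k\in C}\|G_k-\bar G\|_\infty^2\le4\sum_{k\in C}\|G_k-F\|_\infty^2$. Also,
$$\theta_{k,s}^2\le2\|G_k-\bar G\|_\infty^2+2\sup_{0\le u\le\alpha}(\bar G(a(u))-u)^2 .$$
Sum over classes and clusters, and apply (6). ∎

**Proof of Theorem 2.** Considering $n\alpha\ge1$ and $n\alpha<1$ separately shows that $\min\{\alpha^2,\sigma^2\}\le c\min\{\alpha^2,\alpha/N\}$. We also have $s_*^2\le c\,\alpha\sqrt K/(NB)$ and $n\sigma\ge1/2$.

If the algorithm stops in Step 1, Proposition 1 with $w=0$ bounds its risk by $17\min\{\alpha^2,\sigma^2\}$. This is less than $17s_*^2$, so the claim holds.

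Otherwise $s_*\le\sigma$, and Proposition 2 gives $R(T,G)\le c\min\{\alpha^2,\ \sigma^2,\ A+s_*^2\}$. By Lemma 2 and $m\le2\sqrt K$, we have $A\le c\,(H(G,\mathcal C)+\alpha\sqrt K/N)/B$. ∎

**Proof of Theorem 3.** Validity follows from Theorem 1. Call class $k$ *good* if $\|\hat G_k-F^{i(k)}\|_\infty\le r$, and let $Z$ count the other classes. The inequality of Massart (1990) states that $\mathbb P(\|\hat G_k-G_k\|_\infty>x)\le2e^{-2N_1x^2}$. Taking $x=r/2$ gives $\mathbb EZ\le2Ke^{-N_1r^2/2}$.

Measure distances between classes by their empirical survival functions. Good classes of one type are within $2r$ of each other, and good classes of different types are more than $8r$ apart. A cluster formed in a round therefore contains good classes of at most one type.

Call a round *productive* if the selected $2r$-ball contains an unassigned good class. Such a round removes all remaining good classes of that type. Suppose that $j\ge1$ types have good classes left at the end. Then at least $m$ rounds were run and at most $m-j$ were productive, so at least $j$ were unproductive.

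In an unproductive round, the selected ball contains no unassigned good class. By the greedy choice, it contains at least as many unassigned classes as there are leftover good classes of any single type. Different rounds remove disjoint sets of classes. Hence at most $Z$ good classes are left at the end.

In each cluster formed in a round, take as reference the $F^i$ of its good classes, if it has any. Bound the distance to the reference by one for every class that is not good or is left at the end. The estimated partition then satisfies $H(G,\hat{\mathcal C})\le H+2Z$, and it has at most $\sqrt K+1\le2\sqrt K$ clusters. Apply Theorem 2 conditionally on the clustering sample. Since $\rho$ is nondecreasing and concave, Jensen's inequality gives the bound. ∎

**Proof of Theorem 4.** We may assume $B\ge1$, because a $0$-valid procedure is $1$-valid and $\rho$ is the same for these two budgets.

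For $|\delta|\le\alpha$, let $F_\delta$ be the survival function with density $1-\delta/(1-\alpha)$ on $[0,1-\alpha]$ and $1+\delta/\alpha$ on $(1-\alpha,1]$. Then $\|F_\delta-F_0\|_\infty=|\delta|$. For $0<\delta\le\alpha$, checking the two sides of $1-\alpha$ shows that
$$F_\delta(t)-\alpha\ge\delta-2|F_0(t)-\alpha|\quad\text{for all }t.\tag{7}$$
Put $X_k=|F_0(T_k)-\alpha|$. By (7), if class $k$ has law $F_\delta$ and is not undercovered, then $\mathbb EX_k\ge\delta/2$.

Let $\Lambda_\delta$ be the likelihood ratio of $N$ scores from $F_\delta$ against $F_0$. Direct integration gives
$$\mathbb E_0[\Lambda_\delta\Lambda_{\delta'}]=\Big(1+\frac{\delta\delta'}{\alpha(1-\alpha)}\Big)^N.\tag{8}$$
In particular, $\mathbb E_0\Lambda_\delta^2\le e^y$, where $y=N\delta^2/(\alpha(1-\alpha))$.

*Part 1: identical classes.* Set
$$\eta=\frac{2B}K\le\frac12,\qquad \delta^2=\min\Big\{\alpha^2,\ \frac{\alpha(1-\alpha)}N,\ \frac{\alpha(1-\alpha)\sqrt K}{2NB}\Big\}.$$
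Then $y\le1$ and $\eta y\le K^{-1/2}$. Independently for each class, let $\delta_k=\delta$ with probability $\eta$, and $\delta_k=-\delta\eta/(1-\eta)$ otherwise. Give class $k$ the law $F_{\delta_k}$.

We have $\mathbb E\delta_k=0$ and $|\mathbb E\delta_k^j|\le2\eta\delta^j$ for $j\ge2$. Let $\bar\Lambda$ be the average of $\Lambda_{\delta_k}$ over $\delta_k$. By (8),
$$\mathbb E_0\bar\Lambda^2=\sum_{j=0}^N\binom Nj\frac{(\mathbb E\delta_k^j)^2}{(\alpha(1-\alpha))^j}\le1+4\eta^2(e^y-1-y)\le1+\frac3K .$$
In every realization, all but at most $B$ of the classes with $\delta_k=\delta$ have $\mathbb EX_k\ge\delta/2$. The expected number of classes with $\delta_k=\delta$ is $2B$. Let $G^0=(F_0,\dots,F_0)$, and let superscripts indicate the class whose scores enter a likelihood ratio. Averaging over realizations and applying Cauchy–Schwarz,
$$\frac{B\delta}2\le\eta\sum_k\mathbb E_0\Big[X_k\Lambda_\delta^{(k)}\prod_{j\ne k}\bar\Lambda^{(j)}\Big]\le\eta e^2\sum_k\sqrt{\mathbb E_0X_k^2}\le2Be^2\sqrt{R(T,G^0)} .$$
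Thus $R(T,G^0)\ge\delta^2/(16e^4)$.

*Part 2: heterogeneous classes.* Suppose that $H>0$, and now set
$$\delta^2=\min\Big\{\alpha^2,\ \frac{\alpha(1-\alpha)}N,\ \frac H{2B}\Big\}.$$
Let $G^J$ assign $F_\delta$ to the classes in $J$ and $F_0$ to the rest. For $|J|\le2B$, it satisfies the heterogeneity constraint with $F=F_0$.

Choose $J$ uniformly among sets of size $2B$, and choose $k$ uniformly in $J$. With probability at least $1/2$, class $k$ is not undercovered under $G^J$. In that case,
$$\frac{\delta^2}4\le(\mathbb E_JX_k)^2=\big(\mathbb E_{J\setminus\{k\}}[X_k\Lambda_\delta^{(k)}]\big)^2\le e\,\mathbb E_{J\setminus\{k\}}X_k^2 .$$
Given $J\setminus\{k\}$, the index $k$ is uniform over the $K-2B+1\ge K/2$ classes outside this set. For those classes, $X_k$ is the actual coverage error under $G^{J\setminus\{k\}}$. The average of $R(T,G^{J\setminus\{k\}})$ is therefore at least $\delta^2/(16e)$.

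Since $1-\alpha\ge1/2$, the larger of the bounds from the two parts is at least $c\,\rho(H)$. ∎

**Proof of Proposition 3.** Independently give each class the law $F_0$ or $F_\delta$ from the previous proof, with equal probabilities. Every resulting instance satisfies Assumption 1 with $m=2$ and $H=0$.

Fix $k$ and the laws of the other classes, and let $\mathcal A=\{|F_0(T_k)-\alpha|\ge\delta/3\}$. By (7), $F_\delta(T_k)-\alpha\ge\delta/3$ outside $\mathcal A$. The inequality of Bretagnolle and Huber (1979) states that
$$\mathbb P_0(\mathcal A)+\mathbb P_\delta(\mathcal A^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_\delta\|\mathbb P_0)} .$$
By Jensen's inequality and (8), this divergence is at most $\log\mathbb E_0\Lambda_\delta^2\le y$. The average squared error of class $k$ is therefore at least $\delta^2e^{-y}/36$. Averaging over the classes and their laws proves the claim. ∎
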